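# A Note on Large Errors of M-estimates from an Unstable AR(2) Process with Infinite Variance Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** M-estimates in an autoregression with a double unit root and innovations attracted to a stable law of index $0<\alpha<2$ have a limiting distribution that is regarded as intractable. We find the logarithmic asymptotics of its tails and prove an exact law of the iterated logarithm for the estimates. One constant is the lowest eigenvalue of a Schrödinger operator. The same tail formula holds for the sampling distribution down to probabilities of order $n^{-1-\alpha/2}$, and no further. In this range the bootstrap with resample size $m=n$ estimates extreme quantiles with vanishing relative error, without knowledge of $\alpha$.

## 1 Introduction

Let $\{X_t\}$ follow the second order autoregression
$$X_t=\phi_1X_{t-1}+\phi_2X_{t-2}+\epsilon_t,\qquad X_0=X_{-1}=0,\tag{1.1}$$
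with $(\phi_1,\phi_2)=(2,-1)$, so that $1$ is a double root. The innovations are i.i.d. and symmetric. Their partial sums, divided by constants $a_n$, converge to a stable law of index $0<\alpha<2$. For a convex loss $\rho$, an M-estimate $(\hat\phi_1,\hat\phi_2)$ is any measurable minimizer of
$$\sum_{t=1}^n\rho(X_t-b_1X_{t-1}-b_2X_{t-2}).$$

Knight (1989) finds the weak limit of M-estimates for an infinite variance random walk, and Davis, Knight and Liu (1992) treat stationary models. Sohrabi and Zarepour (2015) allow multiple and complex unit roots. For (1.1), they show that $n^{1/2}a_n(\hat\phi_1-2)$ and $n^{3/2}a_n(\hat\phi_1+\hat\phi_2-1)$ have a mixed normal limit. Following Davis and Wu (1997) and Moreno and Romo (2012), Sohrabi and Zarepour (2016) approximate this limit by a bootstrap of size $m=o(n)$. The choice $m=n$ is avoided because it gives random limits under infinite variance; see Athreya (1987), and Cavaliere and Georgiev (2020) for inference with such limits.

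These results describe errors of typical size. We ask how large the error becomes along a sample path, how likely a large error is, and whether the bootstrap reproduces it. For losses with a bounded derivative, we obtain three answers.

First, the estimates obey a law of the iterated logarithm, and we identify its cluster set (Theorem 2). For example, with standard Cauchy innovations and $\rho(x)=|x|$,
$$\limsup_{n\to\infty}\Big(\frac{n}{\log\log n}\Big)^{3/2}|\hat\phi_1-2|=\frac{\pi}{\sqrt2\,\omega^{3/2}}=2.160\ldots\quad\text{a.s.},\tag{1.2}$$
where $-\omega=-1.01879\ldots$ is the largest zero of the derivative of the Airy function.

Second, the coordinates of the limit law have stretched exponential tails, with exponents $2\alpha/(\alpha+2)$ and $2\alpha/(3\alpha+2)$. The sampling distribution has the corresponding tails down to probability $n^{-1-\alpha/2}$. Below that level, two outliers at the end of the sample produce much larger errors (Theorem 1).

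Third, the bootstrap with $m=n$ gives ratio-consistent quantiles at tail levels $p_n\to0$ in this range, and fails beyond it (Theorem 3). It uses neither $\alpha$ nor $a_n$.

We know of no earlier exact almost sure rate or moderate deviation principle for unit root estimates under infinite variance. For least squares, Lai and Wei (1983) prove strong consistency assuming more than two moments, and Bercu (2001) proves large deviation principles for the Gaussian AR(1) model. For i.i.d. heavy-tailed data, Shao (1997) studies deviations of self-normalized sums, and Litvinova and Silvapulle (2020) justify the full-sample bootstrap for tail estimators.

Our proofs borrow from the theory of small deviations, for which see Donsker and Varadhan (1977). The block method goes back to Mogul'skii (1974), and the subadditivity argument in Lemma 1 is that of Lifshits and Simon (2005). Duality between stable and Gaussian processes is used by Li and Linde (2004), and a correlation inequality related to Lemma 1(ii) by Samorodnitsky (1998). The Airy eigenvalue for the Cauchy process appears in Lőrinczi and Małecki (2012). The main additional difficulty here is that the design matrix is exponentially large on events that are not rare enough to discard.

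Section 2 treats the tails and the almost sure behavior of the estimates. Section 3 treats the bootstrap.

## 2 Tails and Almost Sure Behavior of M-Estimates in Unstable AR(2) Processes

Put $S_t=X_t-X_{t-1}=\sum_{i\le t}\epsilon_i$ and $\hat\theta_n=(\hat\phi_1-2,\ \hat\phi_1+\hat\phi_2-1)^\top$. We make the following assumptions throughout.

**Assumption 1 (A1).** The $\epsilon_t$ are i.i.d. and symmetric, and $P(|\epsilon_1|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$.

Choose $a_n$ increasing so that $a_n^{-1}S_{[n\cdot]}\overset d\to S(\cdot)$, the Lévy process with $\mathrm Ee^{iyS(1)}=e^{-|y|^\alpha}$.

**Assumption 2 (A2).** The loss $\rho$ is even, convex and nonconstant. The average $\psi$ of its one-sided derivatives is bounded.

**Assumption 3 (A3).** As $y\to0$, $\mathrm E[\rho(\epsilon_1-y)-\rho(\epsilon_1)]\sim\gamma y^2/2$ for some $0<\gamma<\infty$.

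These assumptions allow Huber's loss. They also allow $\rho(x)=|x|$, with $\gamma=2f(0)$, if $\epsilon_1$ has a density $f$ that is continuous and positive at $0$.

Set $\sigma^2=\mathrm E\psi^2(\epsilon_1)$ and $\tau=\sigma/\gamma$. For $i=1,2$, let
$$H_i=i-\tfrac12+\tfrac1\alpha,\qquad d_i(x)=\tau^{-1}[x]^{i-1/2}a_{[x]},\qquad D(x)=\operatorname{diag}(d_1(x),d_2(x)).$$
Then $d_i$ is regularly varying with index $H_i$. The letters $c,C$ denote positive constants, and $\preceq$ is the order on symmetric matrices.

We use three standard facts.

* If convex random functions converge in finite-dimensional distributions to a function with a unique minimizer, then their minimizers converge in distribution (Knight, 1989; Davis et al., 1992).
* A martingale $N$ starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, satisfies $P(\sup|N|\ge x)\le2\exp\{-x^2/(2v+2bx)\}$ (Freedman, 1975).
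* Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987), with Kolmogorov's inequality, give the following for $y\ge1$ and large $k$:

$$\begin{gathered}\mathrm E[\epsilon_1^2;|\epsilon_1|\le y]\le Cy^2P(|\epsilon_1|>y),\qquad kP(|\epsilon_1|>ya_k)\le Cy^{-\alpha/2},\\ P\Big(\max_{t\le m}|S_t|>y\Big)\le CmP(|\epsilon_1|>y).\end{gathered}\tag{2.1}$$

We first construct the rate function. Let $W$ be a standard Brownian motion independent of $S$, and define
$$J(s)=\int_0^sS,\qquad Z=(S,J)^\top,\qquad\Gamma(L)=\int_0^LZZ^\top,\qquad F_L(w)=\mathrm Ee^{-w^\top\Gamma(L)w/2}.$$
Call $Q$ *quadratic* if it is a limit in probability of finite sums $\sum_l(\int g_l\,dS)^2$, where the $g_l$ are deterministic, bounded and compactly supported.

**Lemma 1.**

(i) *For deterministic continuous $f$, $\ \mathrm E\exp\{-\frac12\int_0^L(f+w^\top Z)^2\}\le F_L(w)$.*

(ii) *For quadratic $Q$ and $Q'$, $\ \mathrm Ee^{-(Q+Q')/2}\ge\mathrm Ee^{-Q/2}\,\mathrm Ee^{-Q'/2}$.*

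(iii) *The limit*
$$\Lambda(w)=-\lim_{L\to\infty}\frac{\log F_L(w)}L=-\lim_{L\to\infty}\frac1L\log\mathrm E\exp\Big\{-\int_0^L\Big|w_1W(s)+w_2\int_0^sW\Big|^\alpha ds\Big\}\tag{2.2}$$
*exists and is finite. It is a continuous, nondecreasing function of $(|w_1|,|w_2|)$, and $\Lambda(b^{H_1}w_1,b^{H_2}w_2)=b\Lambda(w)$ for $b>0$. The constants $\lambda_1=\Lambda(1,0)$ and $\lambda_2=\Lambda(0,1)$ are positive, and*
$$\max_i\lambda_i|w_i|^{1/H_i}\le\Lambda(w)\le\sum_i\lambda_i|w_i|^{1/H_i}.\tag{2.3}$$
*Moreover, $\lambda_1$ is the lowest eigenvalue of $-\frac12\frac{d^2}{dx^2}+|x|^\alpha$ on $L^2(\mathbb R)$.*

**Proof.** Let $g=\sum N_lg_l$, with independent standard normal $N_l$. For constants $c_l$,
$$\mathrm E\exp\Big\{-\frac12\sum_l\Big(c_l+\int g_l\,dS\Big)^2\Big\}=\mathrm E\Big[\cos\Big(\sum_lN_lc_l\Big)e^{-\int|g|^\alpha}\Big].$$
Applied to Riemann sums, this gives (i). After time reversal of the Brownian motion, it also shows that the expectation in (2.2) equals $F_L(w)$.

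For (ii), let $h$ correspond to $Q'$, independently of $g$. The left side equals $\frac12\mathrm E[e^{-\int|g+h|^\alpha}+e^{-\int|g-h|^\alpha}]$. Now use convexity of the exponential and the inequality $|a+b|^\alpha+|a-b|^\alpha\le2|a|^\alpha+2|b|^\alpha$, and pass to the limit.

By (i) and the Markov property, $F_{L+L'}\le F_LF_{L'}$. Hence the limit (2.2) exists and is positive for $w\ne0$. From any point of the unit disc, the Gaussian Markov process $(W,\int W)$ has probability bounded below of being in that disc at time one without leaving a fixed larger disc. Iterating this shows that $\Lambda$ is finite. The scaling relation follows from self-similarity of $S$.

Since $\Gamma_{12}(L)=J(L)^2/2$,
$$w^\top\Gamma(L)w=w_1^2\Gamma_{11}(L)+w_2^2\Gamma_{22}(L)+w_1w_2J(L)^2.$$
The quantity $\mathrm Ee^{-|w_1w_2|J(L)^2/2}$ decays at most polynomially in $L$. By (ii), deleting the last term therefore leaves the limit unchanged, whatever its sign. Thus $\Lambda$ is a nondecreasing function of $(w_1^2,w_2^2)$, and by (ii) it is subadditive in these variables. This proves (2.3) and continuity. The last assertion follows from (2.2) and the Feynman–Kac formula (Kac, 1951). ∎

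To cover the bootstrap as well, we next allow the coefficients in (1.1) and the symmetric innovation law to depend on $n$. Write $\theta=(\phi_1-2,\phi_1+\phi_2-1)^\top$, which is zero in the original model. The constants $a_n,\sigma,\gamma$ remain those defined above.

Let $T=T_n\to\infty$ with $T=O(\log n)$, and put $k=[n/T]$. Since $n/k=T+o(1)$, we may take $T=n/k$. Define
$$Z_t=\Big(\frac{X_t-X_{t-1}}{a_k},\frac{X_{t-1}}{ka_k}\Big)^\top,\qquad \xi_t=\frac{\psi(\epsilon_t)}\sigma,\qquad y_t(w)=\frac{w^\top Z_{t-1}}{\sqrt k}.$$
Then $Z_t$ is a Markov chain:
$$Z_t=(I+A_n/k)Z_{t-1}+(\epsilon_t/a_k,0)^\top,\qquad A_n=\begin{pmatrix}k\theta_1&k^2\theta_2\\1&0\end{pmatrix}.$$
We write $P_x$ for its law when $Z_0=x$. Put
$$M_j=k^{-1/2}\sum_{t\le j}Z_{t-1}\xi_t,\qquad G_j=k^{-1}\sum_{t\le j}Z_{t-1}Z_{t-1}^\top,\qquad Y_j=G_j^{-1}M_j,\qquad|w|_j^2=w^\top G_jw.$$
The normalized error $\hat w_j=D(k)(\hat\theta_j-\theta)$ minimizes the convex function
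$$\mathcal L_j(w)=\frac\gamma{\sigma^2}\sum_{t\le j}[\rho(\epsilon_t-\tau y_t(w))-\rho(\epsilon_t)]=-w^\top M_j+\sum_{t\le j}R(\epsilon_t,y_t(w)),$$
where $R(e,y)=\gamma\sigma^{-2}[\rho(e-\tau y)-\rho(e)+\tau y\psi(e)]$. The function $R$ is Lipschitz in $y$, and $0\le R\le C|y|$. With $\bar R(y)=\mathrm ER(\epsilon_1,y)$, it follows that
$$\mathrm ER(\epsilon_1,y)^2\le C|y|\bar R(y).\tag{2.4}$$

Fix $0<\beta<\alpha/100$. Call $j\in[n,2n]$ *regular* if
$$G_j\succeq I\quad\text{and}\quad\max_{t\le j}y_t(w)^2\le n^{-\beta}|w|_j^2\ \text{ for all }w.$$
Call a sequence of events *negligible* if, for every $K$, its probabilities are eventually below $e^{-KT}$. We shall verify the following conditions in Lemmas 4 and 6.

* **(C1)** $k\theta_1\to0$, $k^2\theta_2\to0$, $\mathrm E\xi_1^2\to1$, and $\sum_{t\le k\cdot}(\epsilon_t/a_k,\xi_t/\sqrt k)\overset d\to(S,W)$.
* **(C2)** $\sup_{0<|y|\le b_n}|2\bar R(y)/y^2-1|\to0$ whenever $b_n\to0$.
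* **(C3)** There are numbers $1\le\kappa_n=e^{o(T)}$ such that, outside a negligible event, every regular $j$ satisfies $\operatorname{tr}G_j\le e^{T^2}$ and $\operatorname{diag}G_j\preceq\kappa_nG_j$.

Let $Z^x(s)=Z(s)+(x_1,x_2+sx_1)^\top$ and $\Gamma^x(L)=\int_0^LZ^xZ^{x\top}$. Under (C1), if $Z_0=x_n\to x$, then on bounded time intervals
$$(Z_{[k\cdot]},M_{[k\cdot]},G_{[k\cdot]})\overset d\to\Big(Z^x,\int_0^\cdot Z^xdW,\Gamma^x\Big).\tag{2.5}$$
Here we use the fact that joint convergence of adapted integrands and of martingale integrators with bounded variances implies convergence of the stochastic integrals (Kurtz and Protter, 1991).

Since $\xi_1$ is bounded, there is $y_0>0$ such that $\log\mathrm Ee^{y\xi_1}\le2y^2/3$ for $|y|\le2y_0$ and large $n$. Define
$$\mathcal E_j(w)=\exp\{w^\top M_j-|w|_j^2\}\,\mathbf 1\Big\{\max_{1\le t\le j}|y_t(w)|\le y_0\Big\}.$$
From any starting point, $\mathcal E_j$, $\mathcal E_j^{3/2}$ and $\mathcal E_je^{|w|_j^2/3}$ are supermartingales.

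**Lemma 2.** *Assume (C1).*

(i) *For every $K$ there is $c>0$ such that $P(G_n\not\succeq cTI)\le e^{-KT}$ for large $n$.*

(ii) *If $w_n\to w$, then $\limsup T^{-1}\log\mathrm E\,\mathcal E_n(w_n)\le-\Lambda(w)$.*

(iii) *For every $w$ and $\eta>0$ there is $r>0$ such that, for large $n$, all $|x|\le r$ and all $j\le n$,*
$$P_x(|M_j-G_jw|\le2\eta T)\ge\tfrac12e^{-(\Lambda(w)+\eta)T}.$$

**Proof.** (i) Let $\Phi=I+A_n/k$. By the Cayley–Hamilton theorem, all sequences $t\mapsto w^\top\Phi^tx$ lie in one two-dimensional space $\mathcal H_n$. The entries of the second row of $\Phi^t$ form a basis of this space. At $t=[ks]$ they converge locally uniformly to $s$ and $1$. Define $\tilde G\preceq G_k$ by
$$w^\top\tilde Gw=\min_{f\in\mathcal H_n}k^{-1}\sum_{0\le t<k}(w^\top Z_t-f_t)^2.$$
This matrix does not depend on $Z_0$. Its weak limit is positive definite, because almost surely no nontrivial combination of $S$ and $J$ is affine on $[0,1]$.

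Given $\delta>0$, we can thus choose $c$ with $P(\tilde G\not\succeq4cI)\le\delta$ for large $n$. The matrix $G_n$ dominates a sum of $[T]$ independent copies of $\tilde G$. Hence $P(G_n\not\succeq cTI)\le2^T\delta^{[T]/2}$, which proves (i).

(ii) Fix an integer $L$ and arbitrary starting points $x_n$. Put $f_n(t)=w_n^\top\Phi^tx_n$. Along a subsequence, the coefficient vector of $f_n$ in the above basis either converges or tends to infinity.

In the first case $f_n([k\cdot])$ tends to an affine function $f$. As in (2.5),
$$\mathcal E_{Lk}(w_n)\overset d\to\exp\Big\{\int_0^L(f+w^\top Z)\,dW-\int_0^L(f+w^\top Z)^2\Big\}.$$
Conditioning on $S$ and using Lemma 1(i) shows that the limit has mean at most $F_L(w)$.

In the second case $|w_n|_{Lk}\to\infty$ in probability. Since $\mathcal E_{Lk}e^{|w_n|^2_{Lk}/3}$ is tight, $\mathcal E_{Lk}\to0$ in probability.

The bound $\mathrm E\,\mathcal E_{Lk}^{3/2}\le1$ gives uniform integrability in both cases. Therefore $\sup_x\mathrm E_x\mathcal E_{Lk}(w_n)\le F_L(w)+o(1)$. By the Markov and supermartingale properties,
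$$\mathrm E\,\mathcal E_n(w_n)\le(F_L(w)+o(1))^{[T/L]}.$$
Let $n\to\infty$ and then $L\to\infty$.

(iii) Choose $\delta>0$ with $\Lambda(\delta,\delta)<\eta/2$, and set
$$Q=w^\top\Gamma(L)w+\delta^2\operatorname{tr}\Gamma(L)+L^4S(L)^2+L^4J(L)^2.$$
By Lemma 1(ii), $\mathrm Ee^{-Q/2}\ge e^{-(\Lambda(w)+\eta/2)L}$ for large $L$, since the last two terms cost only polynomial factors. The events $\operatorname{tr}\Gamma(L)>CL$ and $|Z(L)|>1/L$ contribute at most $e^{-\delta^2CL/2}+e^{-L^2/2}$ to this expectation. For a large fixed $C$ and all large $L$, we get
$$\mathrm E\big[e^{-w^\top\Gamma(L)w/2};\ \operatorname{tr}\Gamma(L)\le CL,\ |Z(L)|\le1/L\big]\ge\tfrac12e^{-(\Lambda(w)+\eta/2)L}.\tag{2.6}$$

Let $r=L^{-2}$ and $|x|\le r$. Then $|Z^x-Z|\le2/L$ on $[0,L]$. On the event in (2.6), it follows that $\Gamma^x(L)=\Gamma(L)+O(1)$ and $|Z^x(L)|\le3/L$.

One further unit of time returns the process to the disc of radius $r$. More precisely, uniformly in $|z|\le3/L$,
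$$P\Big(|Z^z(1)|<r,\ \sup_{s\le1}|Z^z(s)|\le L^{1/4}\Big)\ge cL^{-4}.\tag{2.7}$$
To see this, condition on $S$ having no jump of modulus above one in $[0,1]$. Then $Z(1)$ has a positive integrable characteristic function, so its density is continuous and positive near zero. Also $\sup_{s\le1}|Z(s)|$ has all moments, so the second restriction removes probability $o(L^{-4})$.

Put $L'=L+1$, $G=\Gamma^x(L')$ and $M=\int_0^{L'}Z^xdW$. Given $S$, the vector $M$ is $N(0,G)$. A Gaussian shift, symmetry and Chebyshev's inequality give
$$P(|M-Gw|<\eta L'\mid S)\ge e^{-w^\top Gw/2}\big(1-\operatorname{tr}G/(\eta L')^2\big).$$
When the events in (2.6) and (2.7) occur in succession, $G=\Gamma(L)+O(\sqrt L)$. We can therefore fix $L$ so large that
$$\inf_{|x|\le r}P\big(|Z^x(L')|<r,\ |M-Gw|<\eta L'\big)\ge2e^{-(\Lambda(w)+\eta)L'}.$$

By (2.5), the portmanteau theorem and compactness, the same bound without the factor $2$ holds for a block of $L'k$ steps when $n$ is large. Concatenate $[j/(L'k)]$ such blocks. By tightness, the incomplete last block changes $M_j-G_jw$ by less than $\eta T$ with probability at least $1/2$. ∎

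We now pass from these estimates to the M-estimate itself.

**Lemma 3.** *Assume (C1)–(C3).*

(i) *For every $\eta>0$, the event that $|\hat w_j-Y_j|>\eta$ for some regular $j$ is negligible.*

(ii) *For closed $F$, $\ \limsup T^{-1}\log P(\hat w_j\in F\text{ for some regular }j)\le-\inf_F\Lambda$.*

(iii) *For open $O$, $\ \liminf T^{-1}\log P(\hat w_n\in O\text{ or }n\text{ is not regular})\ge-\inf_O\Lambda$.*

**Proof.** We work outside the negligible event of (C3), and $j$ always denotes a regular index. Put $\delta=1/(T\sqrt{\kappa_n})$. Let $\mathcal N$ consist of the points whose coordinates are either zero or of the form $\pm(1+\delta)^l$, $l\in\mathbb Z$, with modulus in $[e^{-T^2},T]$. This set has $e^{o(T)}$ elements.

Suppose $|w|_j^2=O(T)$. Rounding toward zero gives $\tilde w\in\mathcal N$ with $|w_i-\tilde w_i|\le\delta|w_i|+2e^{-T^2}$. Since $G_j\preceq2\operatorname{diag}G_j$,
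$$|w-\tilde w|_j^2\le4\delta^2\kappa_n|w|_j^2+16e^{-T^2}=O(1/T).\tag{2.8}$$
By regularity, the indicator in $\mathcal E_j(\tilde w)$ equals one. Hence
$$\log\mathcal E_j(\tilde w)=\tilde w^\top G_j(Y_j-\tilde w).$$

Fix $K$. If $|Y_j|_j^2>9KT$, take $w=\sqrt{KT}\,Y_j/|Y_j|_j$. Then $\log\mathcal E_j(\tilde w)\ge2KT-O(1)$. By the maximal inequality for supermartingales and a union bound over $\mathcal N$, this happens for some $j$ with probability at most $e^{-KT}$. Together with Lemma 2(i), this shows that, outside probability $3e^{-KT}$,
$$|Y_j|_j^2\le9KT\quad\text{and}\quad G_j\succeq cTI\qquad\text{for all regular }j.\tag{2.9}$$

To prove (i), put $b=Tn^{-\beta/2}$. For fixed $w$, write $y_t=y_t(w)$ and consider the martingale
$$\sum_{t}[R(\epsilon_t,y_t)-\bar R(y_t)]\,\mathbf 1\Big\{|y_t|\le b,\ \sum_{1\le s\le t}y_s^2\le T^2\Big\}.$$
Its increments are at most $Cb$. By (2.4) and (C2), its total conditional variance is at most $CbT^2$. Its modulus therefore ever exceeds one with probability at most $2\exp(-cn^{\beta/2}/T^3)$. This remains negligible after summing over a grid of mesh $e^{-T^2}/n$ in $\{|w|\le T\}$, because $T=O(\log n)$.

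Every $w$ with $|w|_j\le T/2$ has a grid point $w'$ with $|w-w'|_j\le1/n$. By regularity, the indicators for $w'$ equal one up to time $j$. Also $\sum_{t\le j}|y_t(w)-y_t(w')|\le\sqrt{2/n}$. The Lipschitz property of $R$ and (C2) now give, uniformly in such $w$ and $j$,
$$\mathcal L_j(w)=-w^\top M_j+\tfrac12|w|_j^2(1+o(1))+O(1).$$
Under (2.9), on the ellipse $|w-Y_j|_j=\eta\sqrt{cT}$ we have $\mathcal L_j(w)-\mathcal L_j(Y_j)=c\eta^2T/2+o(T)>0$. By convexity all minimizers lie inside the ellipse, so $|\hat w_j-Y_j|\le\eta$. Since $K$ is arbitrary, (i) follows.

For (ii), suppose that (2.9) holds and $Y_j\in F$. Apply (2.8) with $w=Y_j$. Then $\mathcal E_j(\tilde w)\ge e^{-C}$, and $\tilde w$ is within $o(1)$ of the compact set $F\cap\{|w|^2\le9K/c\}$. For each such point of $\mathcal N$,
$$P\Big(\sup_{j\ge n}\mathcal E_j(\tilde w)\ge e^{-C}\Big)\le e^C\,\mathrm E\,\mathcal E_n(\tilde w)\le\exp\{-T\inf_F\Lambda+o(T)\}.$$
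The last bound is uniform, by Lemma 2(ii) and compactness. Summing over these points and letting $K\to\infty$ proves (ii) for $Y_j$. Part (i) transfers it to $\hat w_j$, since $\Lambda$ has compact level sets.

For (iii), fix $w\in O$ and take $c$ from Lemma 2(i) with $K=\Lambda(w)+2$. For $0<\eta<1$, Lemma 2(iii) gives
$$P(|Y_n-w|\le2\eta/c)\ge\tfrac14e^{-(\Lambda(w)+\eta)T}$$
for large $n$. Apply (i) and let $\eta\to0$. ∎

We return to the original model.

**Lemma 4.** *Model (1.1) satisfies (C1)–(C3). Moreover, for large $n$ and every $j\in[n,2n]$,*
$$P(G_j\succeq I,\ j\text{ is not regular})\le n^{-1-\alpha/2+20\beta}.\tag{2.10}$$

**Proof.** Condition (C2) follows from A3. For $\alpha/2<b<\min(1,\alpha)$,
$$\sqrt k\,\mathrm E\min(1,|\epsilon_1|/a_k)\le\sqrt k\,a_k^{-b}\,\mathrm E|\epsilon_1|^b\to0.$$
Also, $1-\cos(u+v)$ differs from $(1-\cos u)+(1-\cos v)$ by at most $3\min(1,|u|)|v|$. Therefore
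$$k\,\mathrm E\big[1-\cos(u\epsilon_1/a_k+v\xi_1/\sqrt k)\big]\to|u|^\alpha+v^2/2.\tag{2.11}$$
For row-wise i.i.d. arrays, convergence of the row sums implies functional convergence (Skorokhod, 1957). This proves (C1).

The trace bound in (C3) follows from (2.1), which shows that the event $\max_{t\le2n}|S_t|>e^{T^{3/2}}a_k$ is negligible.

For the diagonal bound we need a deterministic inequality. Let $\|\cdot\|$ be the Euclidean norm of a sequence indexed by $0\le t<j$. Suppose that $s_t$ is constant on each of $N$ intervals partitioning this range. Let $x_t=\sum_{i<t}s_i$ and $f_t=s_t+vx_t$, with $|v|\le6$. We claim that
$$\|s\|^2\le217^N\|f\|^2.\tag{2.12}$$

If $f=0$ then $s=0$, so we may assume $\|f\|=1$. Consider an interval that starts at $p$, has length $\ell$ and carries the value $a$. Put $V=\sum_{t<p}s_t^2$. On this interval $f$ is affine with slope $va$. If $|v|\ell\ge12$, then $\ell\ge2$ and
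$$1\ge v^2a^2\ell(\ell^2-1)/12\ge\ell a^2.$$

Suppose instead that $|v|\ell<12$. An affine sequence on $\ell$ points has largest square at most $4/\ell$ times its sum of squares, so $\ell f_p^2\le4$. Furthermore,
$$|v|x_p^2=\Big|\sum_{t<p}\big(2f_ts_t+(v-2)s_t^2\big)\Big|\le1+9V.$$
Since $a=f_p-vx_p$, we obtain $\ell a^2\le8+24(1+9V)$. In both cases, adding the interval multiplies $1+V$ by at most $217$. This proves (2.12).

Now fix a regular $j$ and a vector $w$. It suffices to show that $w_1^2(G_j)_{11}\le e^{o(T)}|w|_j^2$, since the triangle inequality then gives the same bound for the second coordinate. We may take $w_1=1$. With $v=w_2/k$ and $x_t=X_{t-1}$, we have $a_kw^\top Z_t=S_t+vx_t$.

First let $|v|\ge6$. Regularity gives $S_{j-1}^2\le\|S\|^2/2$. Since $S_t=x_{t+1}-x_t$, it follows that $\|S\|^2\le8\|x\|^2$. Thus $\|S+vx\|\ge\|S\|$, as required.

Next let $|v|<6$. Write $Z_t=Z_t'+Z_t''$, where $Z'$ is driven by the innovations of modulus above $e^{\sqrt T}a_k$. By (2.1), the expected number of these up to time $2n$ is at most $CTe^{-\alpha\sqrt T/2}$. The event that there are more than $T^{3/4}$ of them is therefore negligible.

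By (2.1) and Freedman's inequality, the partial sums of the remaining innovations stay below $T^2e^{\sqrt T}a_k$ in modulus outside a negligible event. Hence $\max_{t\le2n}|Z_t''|\le e^{o(T)}$. Applying (2.12) to $Z'$ and using $|w|\le|w|_j$, we get
$$(G_j)_{11}^{1/2}\le217^{(T^{3/4}+1)/2}\big(|w|_j+e^{o(T)}|w|\big)+e^{o(T)}\le e^{o(T)}|w|_j.$$
This proves (C3).

For (2.10), set $\ell=\lceil n^{2\beta}\rceil$ and $h=n^{1/2-4\beta}a_n$. Call $t$ an outlier if $|\epsilon_t|>h$. This has probability $\pi_n\le n^{-1-\alpha/2+8\beta}$ for large $n$. Exclude the event that there is an outlier in $[1,\ell]\cup[j-\ell,j]$, or that two outliers in $[1,j]$ are within distance $\ell$. Its probability is at most
$$(2\ell+1)\pi_n+2n\ell\pi_n^2\le n^{-1-\alpha/2+20\beta}.$$

Each index $0\le t<j$ then lies in a window of $\ell$ consecutive indices in $[0,j)$ with no outlier after its first index. On that window, $k^{-1/2}w^\top Z_t$ differs from an affine sequence by at most
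$$2|w|\ell h/(\sqrt k\,a_k)=|w|\,n^{-2\beta+o(1)}.$$
The bound for affine sequences gives
$$|y_{t+1}(w)|\le2\ell^{-1/2}|w|_j+|w|\,n^{-2\beta+o(1)}.$$
When $G_j\succeq I$, this is at most $n^{-\beta/2}|w|_j$ for large $n$. ∎

The next lemma shows that the exponent $1+\alpha/2$ cannot be improved. Its first assertion is the limit theorem of Sohrabi and Zarepour, which we need under our assumptions on $\rho$.

**Lemma 5.** *We have $D(n)\hat\theta_n\overset d\to U=\Gamma(1)^{-1}\int_0^1Z\,dW$. For $0<\delta<1/4$ and $i=1,2$,*
$$P\big(d_i(n)|\hat\theta_{n,i}|>n^\delta\big)\ge n^{-1-\alpha/2-3\alpha\delta-o(1)}.$$

**Proof.** In this proof take $k=n$. Then (2.5) still holds, and $\max_{t\le n}|y_t(w)|=O_P(n^{-1/2})$. If $1\le x=o(\sqrt n)$ and $j\in\{n-2,n\}$, then
$$x^{-2}\mathcal L_j(xw)=-x^{-1}w^\top M_j+\tfrac12w^\top G_jw+o_P(1).\tag{2.13}$$
Indeed, A3 gives the sum of conditional means, and by (2.4) the sum of conditional variances is $O_P(x^{-1}n^{-1/2})$. Taking $x=1$ proves the first assertion.

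Now take $x=n^\delta\log n$ and $\zeta_n=\epsilon_{n-1}/(x\sqrt n\,a_n)$. Condition on the event
$$\{1<\zeta_n\le2,\ \epsilon_n>x^2\log n\}.$$
It has probability $n^{-1-\alpha/2-3\alpha\delta+o(1)}$ and is independent of the first $n-2$ innovations. Conditionally, $\zeta_n$ converges in law to some $\zeta\in[1,2]$.

The term $t=n-1$ of $x^{-2}\mathcal L_n(xw)$ tends to zero. Since $y_n(w)=x\zeta_nw_1+o_P(1)$, the term $t=n$ equals $-\sigma^{-1}\psi(\infty)\zeta_nw_1+o_P(1)$. By (2.13) and convexity,
$$x^{-1}D(n)\hat\theta_n\overset d\to\sigma^{-1}\psi(\infty)\,\zeta\,\Gamma(1)^{-1}(1,0)^\top.$$
The limit is a positive multiple of $(\Gamma_{22}(1),-J(1)^2/2)^\top$, and both coordinates are almost surely nonzero. The event in the lemma thus has conditional probability tending to one. ∎

We can now state the two main results of this section.

**Theorem 1.** *Assume A1–A3. Let $T=T_n\to\infty$ and $T/\log n\to\nu\in[0,\infty)$.*

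(i) *If $\nu=0$, then $D(n/T)\hat\theta_n$ satisfies the large deviation principle with speed $T$ and rate function $\Lambda$.*

(ii) *For $x>0$ and $i=1,2$, with the convention $1/0=\infty$,*
$$\lim_{n\to\infty}\frac1T\log P\big(d_i(n/T)|\hat\theta_{n,i}|>x\big)=-\min\Big\{\lambda_ix^{1/H_i},\ \frac{1+\alpha/2}\nu\Big\}.$$
*In particular, the conclusion of (i) fails whenever $\nu>0$.*

(iii) *As $x\to\infty$,*
$$\log P(|U_1|>x)\sim-\lambda_1x^{2\alpha/(\alpha+2)},\qquad\log P(|U_2|>x)\sim-\lambda_2x^{2\alpha/(3\alpha+2)}.$$

**Proof.** By Lemma 2(i) and (2.10), the probability that $n$ is not regular is at most $n^{-1-\alpha/2+20\beta}$ plus a negligible term. For $\nu=0$ the whole is negligible, and Lemma 3 gives (i).

By (2.3), the infimum of $\Lambda$ over $\{|w_i|>x\}$, and over its closure, is $\lambda_ix^{1/H_i}$. Lemma 3(ii) gives the upper bound in (ii) on letting $\beta\to0$.

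If $\lambda_ix^{1/H_i}<(1+\alpha/2)/\nu$, Lemma 3(iii) with small $\beta$ gives the lower bound. Otherwise $\nu>0$, and we use Lemma 5 with $\delta\to0$, noting that $d_i(n)/d_i(n/T)=n^{o(1)}$.

For (iii), take any $x_l\to\infty$ and put $T^{(l)}=x_l^{1/H_i}$. The law of $U_i$ is a normal scale mixture, so it has no atoms and has unbounded support. For fixed $l$, Lemma 5 and regular variation give
$$P\big(d_i(n/T^{(l)})|\hat\theta_{n,i}|>1\big)\to P(|U_i|>x_l).$$
Choose increasing $n_l$ such that the two probabilities are within a factor two and $T^{(l)}\le\sqrt{\log n_l}$. Then apply (ii) along $n_l$ with $\nu=0$. ∎

**Theorem 2.** *Assume A1–A3. Almost surely, the sequence $D(n/\log\log n)\hat\theta_n$ is bounded and its set of limit points is $\{w:\Lambda(w)\le1\}$. In particular, almost surely,*
$$\limsup_{n\to\infty}d_1\Big(\frac n{\log\log n}\Big)|\hat\phi_1-2|=\lambda_1^{-1/2-1/\alpha},$$
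$$\limsup_{n\to\infty}d_2\Big(\frac n{\log\log n}\Big)|\hat\phi_1+\hat\phi_2-1|=\lambda_2^{-3/2-1/\alpha}.$$

**Proof.** Take $T=\log\log n$ and write $V_n=D(n/T)\hat\theta_n$.

Fix $0<\eta<1$ and let $n_l=[(1+\eta)^l]$, so that $T\sim\log l$. Denote the corresponding block length by $k_l$. Along this sequence, negligible events have summable probabilities. The bounds (2.10), added over $j\in[n_l,2n_l]$, are summable too. By Lemma 3(ii) and the Borel–Cantelli lemma, almost surely for large $l$,
$$\Lambda(D(k_l)\hat\theta_j)<1+\eta\qquad(n_l\le j\le n_{l+1}).$$
For these $j$ we have $d_i(j/\log\log j)\le(1+2\eta)^{H_i}d_i(k_l)$. Monotonicity and scaling give $\Lambda(V_j)\le(1+\eta)(1+2\eta)$. Thus $\limsup\Lambda(V_n)\le1$ almost surely, and $V_n$ is bounded by (2.3).

Conversely, let $\Lambda(w)<1$, and take $c$ from Lemma 2(i) with $K=1$. Choose $b>1$ and a small $\eta>0$ with $b(\Lambda(w)+\eta)<1$. Let $r$ be given by Lemma 2(iii). Put $n=n_l=[\exp(l^b)]$ and $m=n_{l-1}$. Then $T=b\log l+o(1)$ and $\sum_lm/k<\infty$.

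By (2.1), $P(\max_{t\le m}|Z_t|>r)\le Cm/k$. The martingale $M$, stopped when $|Z_t|$ first exceeds $r$, has second moment at most $r^2m/k$ at time $m$. Hence, almost surely for large $l$,
$$|Z_m|\le r\quad\text{and}\quad|M_m-G_mw|\le1.$$
On $\{|Z_m|\le r\}$, Lemma 2(iii) gives
$$P\big(|M_n-M_m-(G_n-G_m)w|\le2\eta T\ \big|\ \epsilon_1,\dots,\epsilon_m\big)\ge\tfrac14\,l^{-b(\Lambda(w)+\eta)}.$$
These bounds are not summable. By Lévy's conditional Borel–Cantelli lemma, the events occur infinitely often.

Almost surely along $n_l$, we also have $G_n\succeq cTI$ eventually and $V_n-Y_n\to0$, by Lemmas 2(i), 3(i) and 4. Therefore $\liminf|V_n-w|\le2\eta/c$. Let $\eta\to0$ along a sequence. By scaling, $\{\Lambda<1\}$ contains a countable dense subset of $\{\Lambda\le1\}$, so the cluster set is as stated. The two displayed limits follow from (2.3). ∎

For $\alpha=1$, the eigenvalue equation is Airy's equation and $\lambda_1=2^{-1/3}\omega$. With standard Cauchy innovations and $\rho(x)=|x|$, we have $a_n=n$ and $\tau=\pi/2$, which gives (1.2). We have no closed form for $\lambda_2$.

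## 3 Bootstrap Procedure

The normalization in Theorem 1 involves $\alpha$ and an unknown slowly varying function. The following scheme needs neither.

(i) Compute the M-estimate and the residuals $e_t=X_t-\hat\phi_1X_{t-1}-\hat\phi_2X_{t-2}$, $1\le t\le n$.

(ii) Draw $e_1^*,e_2^*,\dots$ independently and uniformly from the $2n$ values $\pm e_1,\dots,\pm e_n$.

(iii) Generate $X_t^*=\hat\phi_1X_{t-1}^*+\hat\phi_2X_{t-2}^*+e_t^*$ from zero initial values. Compute $\hat\theta_n^*$ from $X_1^*,\dots,X_n^*$ in the same way as $\hat\theta_n$.

This differs from the scheme of Sohrabi and Zarepour (2016) in two ways. The resample size is $n$. Also, the residuals are symmetrized instead of centered at their mean, which ensures $\mathrm E^*\psi(e_1^*)=0$. We need one further assumption, which holds for Huber's loss when the innovation law is continuous.

**Assumption 4 (A4).** The function $\psi$ is Lipschitz, and it is continuously differentiable on an open set that contains $\epsilon_1$ with probability one.

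Under A4 we have $\gamma=\mathrm E\psi'(\epsilon_1)$.

**Lemma 6.** *Assume A1–A4, and let $T\to\infty$ with $T=O(\log n)$. Every subsequence has a further subsequence along which, for almost all data, the bootstrap model satisfies (C1)–(C3) and the event that $n$ is not regular is negligible.*

**Proof.** In the bootstrap model $\theta=\hat\theta_n$. Lemma 5 and $\sqrt n/a_n\to0$ give
$$n|\hat\theta_{n,1}|+n^2|\hat\theta_{n,2}|=o_P(1),\qquad\max_{t\le n}|e_t-\epsilon_t|=O_P(n^{-1/2}),\qquad\sum_{t\le n}e_t^2=O_P(a_n^2).\tag{3.1}$$
In particular $\mathrm E^*\psi^2(e_1^*)\to\sigma^2$ in probability.

Fix $u,v$ and put $g(e)=1-\cos\{ue/a_k+v\psi(e)/(\sigma\sqrt k)\}$. By (2.11), the variable $(k/n)\sum_tg(\epsilon_t)$ has mean tending to $|u|^\alpha+v^2/2$ and variance $O(k/n)$. The function $\sqrt{kg}$ is Lipschitz uniformly in $n$. By (3.1) we may therefore replace $\epsilon_t$ by $e_t$, and
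$$k\,\mathrm E^*g(e_1^*)\to|u|^\alpha+v^2/2\quad\text{in probability}.$$
By Fubini's theorem, along a subsequence this holds almost surely for almost every $(u,v)$. That suffices for weak convergence of the row sums, and (C1) follows.

For (C2), use the identity
$$R(e,y)=\gamma^{-1}y^2\int_0^1(1-s)\psi'(e-s\tau y)\,ds.$$
Let $g_\delta^-(e)$ and $g_\delta^+(e)$ be the essential infimum and supremum of $\psi'$ on $(e-\delta,e+\delta)$. Pass to a subsequence along which $\max_t|e_t-\epsilon_t|\to0$ almost surely. For $0<|y|\le b_n\to0$ and large $n$, the bootstrap value of $2\gamma\bar R(y)/y^2$ lies between the two averages $n^{-1}\sum_tg_\delta^\pm(\epsilon_t)$. The strong law of large numbers, followed by $\delta\to0$, proves (C2).

Finally, Potter's bounds give $a_n/a_k\le T^{2/\alpha}$ for large $n$. Put $b=T^{3/\alpha}a_k$. By (3.1), along a further subsequence we almost surely have $\sum_te_t^2\le b^2$ eventually. Then $|e_t^*|\le b$ and $2n\mathrm E^*e_1^{*2}\le2b^2$. By Freedman's inequality, the first $2n$ partial sums of the $e_t^*$ are at most $T^2b$ in modulus outside a negligible event.

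Writing $\Delta=\max_{t\le2n}|X_t^*-X_{t-1}^*|$, the recursion then gives
$$\Delta\le T^2b+\big(2n|\hat\theta_{n,1}|+4n^2|\hat\theta_{n,2}|\big)\Delta.$$
Hence $\max_{t\le2n}|Z_t|\le T^C$ in the bootstrap model. This gives (C3), with $\kappa_n$ a power of $T$. It also shows that $n$ is regular whenever $G_n\succeq I$. Lemma 2(i) completes the proof. ∎

Define the sampling and bootstrap quantiles
$$q_{n,i}(p)=\inf\{x:P(|\hat\theta_{n,i}|>x)\le p\},\qquad q_{n,i}^*(p)=\inf\{x:P^*(|\hat\theta_{n,i}^*-\hat\theta_{n,i}|>x)\le p\}.$$

**Theorem 3.** *Assume A1–A4. Let $p_n\to0$, put $T=\log(1/p_n)$, and suppose that $T/\log n\to\nu\in[0,\infty)$. For $i=1,2$ and $x>0$,*
$$\frac1T\log P^*\big(d_i(n/T)|\hat\theta_{n,i}^*-\hat\theta_{n,i}|>x\big)\overset P\to-\lambda_ix^{1/H_i}.\tag{3.2}$$
*Moreover,*
$$\frac{q_{n,i}^*(p_n)}{q_{n,i}(p_n)}\overset P\to\begin{cases}1&\text{if }\nu<1+\alpha/2,\\0&\text{if }\nu>1+\alpha/2.\end{cases}$$

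**Proof.** Lemmas 3 and 6, with (2.3), give (3.2) by the subsequence criterion for convergence in probability. Applying (3.2) with $x$ on either side of $\lambda_i^{-H_i}$ shows that
$$d_i(n/T)\,q_{n,i}^*(p_n)\overset P\to\lambda_i^{-H_i}.$$

If $\nu<1+\alpha/2$, the second term of the minimum in Theorem 1(ii) exceeds one. The same argument then gives $d_i(n/T)\,q_{n,i}(p_n)\to\lambda_i^{-H_i}$.

If $\nu>1+\alpha/2$, choose $0<\delta<1/4$ with $1+\alpha/2+3\alpha\delta<\nu$. By Lemma 5, $q_{n,i}(p_n)\ge n^\delta/d_i(n)$ for large $n$. Since $d_i(n)/d_i(n/T)=n^{o(1)}$, the ratio tends to zero. ∎

The levels $p_n$ may tend to zero arbitrarily slowly. The theorem does not cover fixed levels or the boundary case $\nu=1+\alpha/2$.
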